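\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\begin{center}
\textbf{\large Error bounds for multi-stage smoothing of time-varying networks:\\ a short proof by block rounding}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We revisit the estimator of Lee, Li and Rothman for the edge probabilities of a time-varying graphon, which smooths first over time and then over data-driven neighborhoods of nodes. We give a short, self-contained proof of their maximum-row error bound, with the same assumptions, bandwidths and rates in both regimes. The proof rounds the mean of the temporally smoothed matrix to a block matrix whose rows repeat exactly. A deterministic lemma shows that neighborhood smoothing is stable around any such matrix, and one family of inner products controls both the selection of neighbors and the averaging over them. The temporal bias appears only in a final triangle inequality. As a by-product, the bias term is sharper, and a different choice of bandwidths gives a faster rate in part of the first regime.
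\end{abstract}

\section{Introduction}\label{sec:intro}
Many relational data sets, from brain imaging to legislative records, consist of repeated observations of a network on one set of nodes. Each snapshot is noisy, so an accurate estimate of the connection probabilities has to pool information from nearby times and from nodes that behave alike.

In this paper, the data are $n\times n$ adjacency matrices $A^{(t_1)},\ldots,A^{(t_m)}$, and the target is the probability matrix $P^{(t)}$ at a time $t\in[0,1]$. Under a time-varying graphon model of the type introduced by \citet{pensky}, \citet{llr} proposed to apply a local polynomial smoother to every edge and then to average similar rows of the result. Their main theorem bounds the largest row error of this estimator. The difficulty is that the same data decide which rows are similar and supply the values being averaged.

The node-domain step and its standard analysis are due to \citet{zlz}, who treated a single network. \citet{zhao} extended the method to time-averaged networks, and \citet{he} to multi-layer networks. The standard analysis compares the data with the true probability matrix. The rows of that matrix are only approximately equal, so one introduces nearby proxy nodes and tracks the error of each substitution. \citet{llr} follow this route. Their proof uses a Lipschitz estimate for $(P^{(t)})^2$ with diagonal corrections, two proxies for each pair of neighbors, and three separate concentration arguments for the edges: for the square of the smoothed matrix, for the row norms of its error, and for the cross products of its error. Each of the three carries a temporal bias term.

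A second line of work approximates graphons by block models \citep{airoldi,wolfe,gao}. In connection with neighborhood smoothing, \citet{eldridge} subdivided the Lipschitz pieces of a graphon to prove entrywise consistency of a modified estimator. \citet{aalipur} obtained row-wise bounds when the data come from a directed block model, and kept the diagonal of the target so that rows within a community coincide.

We use block approximation, with the diagonal kept in the same way, to shorten the analysis of the unmodified two-stage estimator. We compare the smoothed data with a block rounding of their own conditional mean. This choice has three consequences.
\begin{itemize}
\item Every row has many exact copies. The noise-free neighborhood radius is therefore zero, and the exclusion of two indices in the definition of the distance has no effect on the noise-free distance. No proxy errors or estimates for $(P^{(t)})^2$ arise.
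\item Selection and averaging are controlled by the same inner products, so one application of Bernstein's inequality to the edges serves both.
\item The node-domain argument makes no use of temporal smoothness.
\end{itemize}
We retain two algebraic steps of \citet{zlz}: writing a squared distance as a difference of two inner products, and expanding the squared norm of an average into pairs. Like them, we also count latent positions in short intervals. Bernstein's inequality is the only result we quote without proof.

Section~\ref{sec:method} recalls the model and the estimators. Section~\ref{sec:theory} states the assumptions and the error bounds, and Section~\ref{sec:discussion} comments on the scope of the argument. Complete proofs are in Appendix~\ref{app:proof}.

\section{Methodology}\label{sec:method}
The model and estimators in this section are those of \citet{llr}.

\subsection{Sparse time-varying graphon model}
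\begin{definition}[Sparse time-varying graphon model]
Let $f:[0,1]^3\to[0,1]$ be measurable and symmetric in its first two arguments, let $\rho_n\in(0,1]$, and draw $\xi_1,\ldots,\xi_n$ independently from $\mathrm{Uniform}[0,1]$. Put
\[
P^{(t)}_{ij}=\rho_n f(\xi_i,\xi_j,t)\quad(i\ne j),\qquad P^{(t)}_{ii}=0 .
\]
At fixed times $t_1,\ldots,t_m\in[0,1]$ we observe symmetric matrices $A^{(t_k)}$ with zero diagonal. Given $\xi=(\xi_1,\ldots,\xi_n)$, the entries $A^{(t_k)}_{ij}\sim\mathrm{Bernoulli}(P^{(t_k)}_{ij})$ are independent over $i<j$ and $k$.
\end{definition}

\subsection{Estimation by multi-stage smoothing}
For vectors in $\mathbb R^n$ we always use the \emph{normalized} inner product and norm,
\[
\ip{v}{v'}=\frac1n\sum_{j=1}^n v_jv'_j,\qquad \|v\|^2=\ip vv .
\]

\textbf{Step 1: Smoothing over time.} Fix a kernel $K$, a degree $\ell$ and a bandwidth $h_1$. With $U(z)=(1,z,\ldots,z^\ell)^\top$ and $z_k=(t_k-t)/h_1$, let
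\[
B_{mt}=\frac1{mh_1}\sum_{k=1}^m U(z_k)U(z_k)^\top K(z_k),\qquad
w_k(t)=\frac1{mh_1}U(0)^\top B_{mt}^{-1}U(z_k)K(z_k).
\]
The first-stage estimator is $\tilde P^{(t)}=\sum_k w_k(t)A^{(t_k)}$. We denote its rows by $y_1,\ldots,y_n$ and suppress their dependence on $t$.

\textbf{Step 2: Smoothing over nodes.} Define the distance $d\ge0$ and the neighborhoods by
\[
d^2(i,a)=\max_{l\ne i,a}|\ip{y_i-y_a}{y_l}|,\qquad \N_i=\{a: d(i,a)\le q_i\},
\]
where $q_i$ is the $h_2$-quantile of $\{d(i,a)\}_a$. Row $i$ of the two-stage estimator $\hat P^{(t)}$ is
\[
\bar y_i=\frac1{|\N_i|}\sum_{a\in\N_i}y_a
\]
with its $i$th coordinate replaced by zero. Its symmetric version is $\hat P^{(t)}_{Sym}=\{\hat P^{(t)}+(\hat P^{(t)})^\top\}/2$.

Every usual sample quantile lies between order statistics of ranks $nh_2\pm O(1)$. Hence, once $nh_2$ exceeds an absolute constant,
\begin{equation}\label{eq:quantile}
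|\N_i|\ge nh_2/2\ge1,\qquad |\{a:d(i,a)<q_i\}|\le 2nh_2 .
\end{equation}
We use nothing else about the quantile. In particular, ties are allowed, and node $i$ may be included in or excluded from its own neighborhood.

\textbf{Step 3: Optional refinement.} The three-stage estimator is $\bar P^{(t)}=\sum_k w_k(t)\hat P^{(t_k)}$, with the weights of Step~1.

\section{Theoretical properties of the estimators}\label{sec:theory}
For a matrix $M$, let $\|M\|_F^2=\sum_{i,j}M_{ij}^2$ and $\|M\|_{2,\infty}^2=\max_i\sum_jM_{ij}^2$. Thus $n^{-1}\|M\|_{2,\infty}^2=\max_i\|M_{i\cdot}\|^2$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ denote comparisons that hold for all large $n,m$, up to constants free of $n$, $m$, $\rho_n$ and $t$. We work under the three assumptions of \citet{llr}.

\begin{assumption}[H\"older smoothness in time]\label{as:time}
There are $\beta,L_1>0$ such that, with $\ell=\lfloor\beta\rfloor$, each function $\varphi=f(x,x',\cdot)$ has $\ell$ derivatives and $|\varphi^{(\ell)}(t)-\varphi^{(\ell)}(t')|\le L_1|t-t'|^{\beta-\ell}$ on $[0,1]$.
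\end{assumption}

\begin{assumption}[Piecewise Lipschitz graphon]\label{as:node}
There are $\delta,L_2>0$ and points $0=x_0<\cdots<x_J=1$, with gaps larger than $\delta$, such that every $f(\cdot,\cdot,t)$ is $L_2$-Lipschitz in each argument on each rectangle $[x_r,x_{r+1})\times[x_{r'},x_{r'+1})$.
\end{assumption}

\begin{assumption}[LP1--LP3 of \citealp{tsybakov}]\label{as:lp}
There are $\lambda_0,a_0,K_{\max}>0$ such that:
\begin{enumerate}
\item at the bandwidth $h_1$ in use, $\lambda_{\min}(B_{mt})\ge\lambda_0$ for all $t\in[0,1]$ and all large $m$;
\item every interval $I\subseteq[0,1]$ contains $t_k$ for at most $a_0\max(m|I|,1)$ indices $k$;
\item $|K|\le K_{\max}$, and $K$ vanishes outside $[-1,1]$.
\end{enumerate}
\end{assumption}

The main result is the following pointwise bound.

\begin{theorem}[{\citealp[Theorem~1]{llr}}]\label{thm:main}
Suppose Assumptions~\ref{as:time}--\ref{as:lp} hold.
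\begin{enumerate}
\item[(i)] If $n\rho_n\gtrsim\sqrt{nm^{\beta/(\beta+1)}\log nm}$, take
\[
h_1\asymp\Bigl(\frac{\log nm}{\rho_n^2nm}\Bigr)^{\frac1{2\beta+1}},\quad
h_2\asymp\rho_n^{\frac1{2\beta+1}}\Bigl(\frac{\log nm}{nm}\Bigr)^{\frac\beta{2\beta+1}},\quad
R_{n,m}=\rho_n^{\frac{2\beta+2}{2\beta+1}}\Bigl(\frac{\log nm}{nm}\Bigr)^{\frac\beta{2\beta+1}} .
\]
\item[(ii)] Otherwise, take
\[
h_1\asymp\Bigl(\frac{\log nm}{\rho_nm}\Bigr)^{\frac1{2\beta+1}},\quad
\N_i=\{i\}\ \text{for all }i,\quad
R_{n,m}=\rho_n^{\frac{2\beta+2}{2\beta+1}}\Bigl(\frac{\log nm}{m}\Bigr)^{\frac{2\beta}{2\beta+1}} .
\]
\end{enumerate}
For every $s>0$ there is a constant $C$ such that, for all sufficiently large $n,m$ and each $t\in[0,1]$,
\[
\frac1n\|\hat P^{(t)}-P^{(t)}\|_{2,\infty}^2\le CR_{n,m}
\]
with probability at least $1-(nm)^{-s}$.
\end{theorem}

The constant $C$ and the required size of $n,m$ depend only on $s$ and on the fixed constants in the assumptions, the bandwidths and the regime condition. Since $s$ is arbitrary, the theorem gives the probability $1-2(nm)^{-(\tilde C+\gamma)}$ in the original statement. That statement also assumes $\rho_n\ge\sqrt{\log(nm)/(nm)}$, which we do not need to impose separately.

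Because $P^{(t)}$ is symmetric, $\|\hat P^{(t)}_{Sym}-P^{(t)}\|_F\le\|\hat P^{(t)}-P^{(t)}\|_F\le\sqrt n\|\hat P^{(t)}-P^{(t)}\|_{2,\infty}$. This gives the Frobenius bound.

\begin{corollary}[{\citealp[Corollary~1]{llr}}]
On the event of Theorem~\ref{thm:main}, $n^{-2}\|\hat P^{(t)}_{Sym}-P^{(t)}\|_F^2\le CR_{n,m}$.
\end{corollary}

The uniform bound for the three-stage estimator follows as well.

\begin{theorem}[{\citealp[Theorem~2]{llr}}]\label{thm:uniform}
In the setting of Theorem~\ref{thm:main}, for every $s>0$ there is a constant $C$ such that, for all sufficiently large $n,m$,
\[
\sup_{t\in[0,1]}\frac1n\|\bar P^{(t)}-P^{(t)}\|_{2,\infty}^2\le CR_{n,m}
\]
with probability at least $1-(nm)^{-s}$.
\end{theorem}

\section{Discussion}\label{sec:discussion}
The proof separates the roles of the two smoothness assumptions. The piecewise Lipschitz condition is used once, to bound the rounding error. Temporal smoothness is used only to compare $\E(\tilde P^{(t)}\mid\xi)$ with $P^{(t)}$. The dependence between the neighborhoods and the averaged rows needs no separate treatment, because Lemma~\ref{lem:stable} is deterministic.

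This separation makes the temporal bias contribute $\rho_n^2h_1^{2\beta}$ to the squared error in the first regime, where the bound of \citet{llr} has $\rho_n^2h_1^{\beta}$. Remark~\ref{rem:faster} shows that a larger $h_1$ then gives a faster rate in part of that regime. We make no claim that either rate is minimax optimal.

\appendix
\section{Appendix: Proof}\label{app:proof}
\subsection{Proof of Theorem~\ref{thm:main}}
Fix $t$ and drop it from the notation. Write
\[
\rho=\rho_n,\qquad \Lambda=\log nm,\qquad u=(s+3)\Lambda,\qquad \sigma^2=\frac{\rho}{mh_1},\qquad
Q=\E(\tilde P\mid\xi)=\sum_kw_kP^{(t_k)} .
\]
We use Bernstein's inequality in the following form \citep[Theorem~2.10]{blm}. If the $Y_j$ are independent, $|Y_j|\le M$ and $\sum_j\E Y_j^2\le V$, then with probability at least $1-2e^{-u}$,
\begin{equation}\label{eq:bern}
\Bigl|\sum_j(Y_j-\E Y_j)\Bigr|\le\sqrt{2Vu}+Mu .
\end{equation}

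The first lemma collects textbook facts about local polynomials \citep[Section~1.6]{tsybakov}.

\begin{lemma}\label{lem:weights}
Under Assumption~\ref{as:lp}, $h_1\le K_{\max}/\lambda_0$, and there is a constant $B_0$ such that $|w_k|\le B_0/(mh_1)$ and $\sum_k|w_k|\le B_0$. If Assumption~\ref{as:time} also holds, then $|Q_{ij}-P_{ij}|\le B_0L_1\rho h_1^\beta$ for all $i,j$.
\end{lemma}

\begin{proof}
The upper left entry of $B_{mt}$ lies between $\lambda_0$ and $K_{\max}/h_1$, which bounds $h_1$. Since $B_{mt}\ne0$ for every $t$, the intervals $[t_k-h_1,t_k+h_1]$ cover $[0,1]$, so $2mh_1\ge1$. By definition, $|w_k|\le\sqrt{\ell+1}\,K_{\max}/(\lambda_0mh_1)$. Also $w_k=0$ unless $|t_k-t|\le h_1$, which leaves at most $2a_0mh_1$ indices. This gives both weight bounds.

Next, $\sum_kw_kU(z_k)^\top=U(0)^\top$, so $\sum_kw_kT(t_k)=T(t)$ for every polynomial $T$ of degree at most $\ell$. Take for $T$ the Taylor polynomial of $f(\xi_i,\xi_j,\cdot)$ at $t$. Its error at $t_k$ is at most $L_1h_1^\beta$ whenever $w_k\ne0$, and the last claim follows.
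\end{proof}

In particular, conditionally on $\xi$,
\begin{equation}\label{eq:moments}
|\tilde P_{ij}|\le B_0,\qquad \E|\tilde P_{ij}|\le B_0\rho,\qquad
\mathrm{Var}(\tilde P_{ij})\le\sum_k\E\bigl(w_kA^{(t_k)}_{ij}\bigr)^2\le B_0^2\sigma^2 .
\end{equation}

The second lemma is deterministic. It says that Step~2 is stable around a matrix with repeated rows.

\begin{lemma}\label{lem:stable}
Assume \eqref{eq:quantile}. Let $\theta_1,\ldots,\theta_n\in\mathbb R^n$ be a list in which each vector occurs more than $2nh_2$ times, and put $e_a=y_a-\theta_a$. Suppose that, for all $a,b$,
\begin{equation}\label{eq:hyp}
|\ip{e_a}{\theta_b}|\le\epsilon,\qquad |\ip{e_a}{y_b}|\le\epsilon\ \text{ if }a\ne b,\qquad \|e_a\|^2\le nh_2\epsilon .
\end{equation}
Then $\|\bar y_i-\theta_i\|\le6\sqrt\epsilon$ for every $i$.
\end{lemma}

\begin{proof}
Let $D(i,a)=\max_l|\ip{\theta_i-\theta_a}{\theta_l}|$. Each vector occurs at least three times, so restricting this maximum to $l\ne i,a$ does not change it. For $l\ne a$,
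\[
|\ip{y_a}{y_l}-\ip{\theta_a}{\theta_l}|=|\ip{e_a}{y_l}+\ip{e_l}{\theta_a}|\le2\epsilon ,
\]
and therefore $|d^2(i,a)-D(i,a)|\le4\epsilon$ for all $i,a$. More than $2nh_2$ indices $a$ have $D(i,a)=0$, so \eqref{eq:quantile} forces $q_i^2\le4\epsilon$. Thus every $a\in\N_i$ has $D(i,a)\le8\epsilon$, and
\[
\|\theta_i-\theta_a\|^2=\ip{\theta_i-\theta_a}{\theta_i}-\ip{\theta_i-\theta_a}{\theta_a}\le2D(i,a)\le16\epsilon .
\]
For $a\ne b$ we also have $\ip{e_a}{e_b}=\ip{e_a}{y_b}-\ip{e_a}{\theta_b}\le2\epsilon$. Expanding the square gives
\[
\Bigl\|\frac1{|\N_i|}\sum_{a\in\N_i}e_a\Bigr\|^2\le\frac{nh_2\epsilon}{|\N_i|}+2\epsilon\le4\epsilon .
\]
Since $\bar y_i-\theta_i$ is the average of $(\theta_a-\theta_i)+e_a$ over $\N_i$, its norm is at most $4\sqrt\epsilon+2\sqrt\epsilon$.
\end{proof}

We now apply Lemma~\ref{lem:stable} to a block rounding of $Q$.

\begin{lemma}\label{lem:node}
Suppose Assumptions~\ref{as:node} and~\ref{as:lp} hold, and
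\begin{equation}\label{eq:band}
h_2^2\asymp\frac{\Lambda}{nmh_1},\qquad \rho h_2\gtrsim\frac\Lambda n,\qquad h_2\to0 .
\end{equation}
Then $\max_i\|\hat P_{i\cdot}-Q_{i\cdot}\|^2\lesssim\rho h_2$ with probability at least $1-(nm)^{-s}$.
\end{lemma}

\begin{proof}
By \eqref{eq:band}, $nh_2\gtrsim\Lambda\to\infty$. Hence \eqref{eq:quantile} holds, and
\begin{equation}\label{eq:scales}
\frac\Lambda n\;\lesssim\;\rho h_2\;\lesssim\;\frac{nh_2}{\Lambda}\,\rho h_2\;\asymp\;\sigma^2 .
\end{equation}

\emph{Rounding.} Let $\Delta=4h_2+6u/n\asymp h_2$, so that $\Delta<\delta$ for large $n,m$. Cut each $[x_r,x_{r+1})$ into intervals, called cells, with lengths in $[\Delta,2\Delta]$. There are at most $1/\Delta\le n$ cells. By \eqref{eq:bern}, outside an event of probability $2ne^{-u}$, the number of latent positions in each cell, of length $p$ say, is at least
\[
np-\sqrt{2npu}-u\;\ge\;np/2-2u\;>\;2nh_2 .
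\]
From now on we condition on such a $\xi$. Let $c_i$ be the midpoint of the cell containing $\xi_i$, and define $\theta_i\in\mathbb R^n$ by
\[
\theta_{ij}=\rho\sum_kw_kf(c_i,c_j,t_k)\qquad\text{for all $j$, including $j=i$.}
\]
Nodes in the same cell have the same vector, so each vector occurs more than $2nh_2$ times. We have $|\theta_{ij}|\le B_0\rho$ and $Q_{ii}=0$, and Assumption~\ref{as:node} gives $|Q_{ij}-\theta_{ij}|\le2B_0L_2\rho\Delta$ for $j\ne i$. As $1/n\lesssim h_2$,
\begin{equation}\label{eq:round}
\frac1n\sum_j|Q_{ij}-\theta_{ij}|\lesssim\rho h_2,\qquad\text{and hence}\qquad\|Q_{i\cdot}-\theta_i\|^2\lesssim\rho h_2 ,
\end{equation}
the entries being bounded. For $e_a=y_a-\theta_a$, it follows from \eqref{eq:moments}, \eqref{eq:scales} and \eqref{eq:round} that $\E\|e_a\|^2\lesssim\sigma^2$.

\emph{Concentration.} Each quantity in \eqref{eq:hyp} has the form $\ip{e_a}{v}=\sum_je_{aj}v_j/n$, where $v$ is $\theta_b$, or $y_b$ with $b\ne a$, or $e_a$. The summands are bounded by $4B_0^2/n$. They are independent because they depend on disjoint sets of node pairs. (For $v=y_b$, the pair $\{a,b\}$ could enter at both $j=a$ and $j=b$, but the latter summand vanishes since $y_{bb}=0$.) So \eqref{eq:bern} applies to all $2n^2$ quantities at once, outside an event of probability $4n^2e^{-u}$. It remains to insert the moments.

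Let $v=\theta_b$, or $v=y_b$ with $b\ne a$. Then $v_j$ is independent of $e_{aj}$, with $\E|v_j|\le B_0\rho$ and $\E v_j^2\le B_0^2\rho$. Since $\E e_{aj}=Q_{aj}-\theta_{aj}$, \eqref{eq:round} gives $|\E\ip{e_a}{v}|\lesssim\rho h_2$. We may take $V=B_0^2\rho\,\E\|e_a\|^2/n$, and \eqref{eq:scales} yields
\[
|\ip{e_a}{v}|\lesssim\rho h_2+\sqrt{\rho\sigma^2\Lambda/n}+\Lambda/n\lesssim\rho h_2 .
\]
For $v=e_a$ we may take $V=4B_0^2\,\E\|e_a\|^2/n$, and \eqref{eq:scales} yields
\[
\|e_a\|^2\lesssim\sigma^2+\sqrt{\sigma^2\Lambda/n}+\Lambda/n\lesssim\sigma^2\lesssim nh_2\cdot\rho h_2 .
\]

Thus \eqref{eq:hyp} holds with $\epsilon\asymp\rho h_2$. Because $Q_{ii}=0$, replacing the $i$th coordinate of $\bar y_i$ by zero cannot increase its distance from $Q_{i\cdot}$. Lemma~\ref{lem:stable} and \eqref{eq:round} now give
\[
\|\hat P_{i\cdot}-Q_{i\cdot}\|\le\|\bar y_i-\theta_i\|+\|\theta_i-Q_{i\cdot}\|\lesssim\sqrt{\rho h_2}
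\]
for all $i$. The total failure probability is at most $6n^2e^{-u}\le(nm)^{-s}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Whenever \eqref{eq:band} holds, Lemmas~\ref{lem:weights} and~\ref{lem:node} and the triangle inequality give, with probability at least $1-(nm)^{-s}$,
\begin{equation}\label{eq:master}
\frac1n\|\hat P-P\|_{2,\infty}^2\lesssim\rho h_2+\rho^2h_1^{2\beta}.
\end{equation}

\emph{Regime (i).} Put $\tau=\Lambda/(\rho^2nm)$. In this notation,
\[
h_1\asymp\tau^{\frac1{2\beta+1}},\qquad h_2\asymp\rho\tau^{\frac\beta{2\beta+1}},\qquad R_{n,m}=\rho^2\tau^{\frac\beta{2\beta+1}},
\]
and the regime condition reads $m\tau^{(\beta+1)/(2\beta+1)}\lesssim1$. Hence $\tau\to0$ and $h_2\to0$. Moreover,
\[
h_2^2\asymp\frac{\rho^2\tau}{h_1}=\frac{\Lambda}{nmh_1},\qquad
\frac{\Lambda}{n\rho h_2}\asymp m\tau^{\frac{\beta+1}{2\beta+1}}\lesssim1 ,
\]
so \eqref{eq:band} holds. The first term of \eqref{eq:master} is of order $R_{n,m}$, and the second is of the smaller order $\rho^2\tau^{2\beta/(2\beta+1)}$.

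\emph{Regime (ii).} Here $\hat P=\tilde P$ and $\Lambda/(mh_1)\asymp\rho h_1^{2\beta}$, and we argue entrywise as in \citet{llr}. Given $\xi$, apply \eqref{eq:bern} to $\sum_kw_kA^{(t_k)}_{ij}$, with $M=B_0/(mh_1)$ and $V=B_0^2\sigma^2$ from \eqref{eq:moments}. Outside an event of probability $n^2e^{-u}\le(nm)^{-s}$,
\[
\max_{i,j}|\tilde P_{ij}-Q_{ij}|\lesssim\sqrt{\frac{\rho\Lambda}{mh_1}}+\frac{\Lambda}{mh_1}\asymp\rho h_1^\beta+\rho h_1^{2\beta}.
\]
By Lemma~\ref{lem:weights}, $h_1\lesssim1$ and $|Q_{ij}-P_{ij}|\lesssim\rho h_1^\beta$. Therefore $\max_{i,j}|\hat P_{ij}-P_{ij}|^2\lesssim\rho^2h_1^{2\beta}\asymp R_{n,m}$.

No constant or threshold above depends on $t$.
\end{proof}

\begin{rem}[A faster rate]\label{rem:faster}
Suppose $n\rho^2\gtrsim m^{2\beta/(2\beta+1)}\Lambda$, which is a part of regime~(i). Equivalently, $m\tau^{(2\beta+1)/(4\beta+1)}\lesssim1$. Take $h_1\asymp\tau^{1/(4\beta+1)}$ and $h_2\asymp\rho\tau^{2\beta/(4\beta+1)}$, and let Assumptions~\ref{as:time}--\ref{as:lp} hold at this $h_1$. Then $h_2\to0$, $h_2^2\asymp\rho^2\tau/h_1$, and $\Lambda/(n\rho h_2)\asymp m\tau^{(2\beta+1)/(4\beta+1)}\lesssim1$. So \eqref{eq:band} holds, and \eqref{eq:master} gives
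\[
\frac1n\|\hat P-P\|_{2,\infty}^2\lesssim\rho^2\tau^{\frac{2\beta}{4\beta+1}}
\]
with probability at least $1-(nm)^{-s}$. This is of smaller order than $R_{n,m}=\rho^2\tau^{2\beta/(4\beta+2)}$.
\end{rem}

\subsection{Proof of Theorem~\ref{thm:uniform}}
\begin{proof}
This deduction is the one in \citet{llr}. Apply Theorem~\ref{thm:main} at $t_1,\ldots,t_m$, with $s+1$ in place of $s$. All $m$ bounds hold outside an event of probability $m(nm)^{-s-1}\le(nm)^{-s}$. For every $t$,
\[
\bar P^{(t)}-P^{(t)}=\sum_kw_k(t)\bigl(\hat P^{(t_k)}-P^{(t_k)}\bigr)+\bigl(Q^{(t)}-P^{(t)}\bigr).
\]
By Lemma~\ref{lem:weights}, $n^{-1/2}\|\bar P^{(t)}-P^{(t)}\|_{2,\infty}\le B_0\sqrt{CR_{n,m}}+B_0L_1\rho h_1^\beta$ for all $t$ simultaneously. We showed above that $\rho^2h_1^{2\beta}\lesssim R_{n,m}$ in both regimes, and the claim follows.
\end{proof}

\end{document}
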